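# Correlations Require Feedback in Networks with Odd Nonlinear Coupling

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which features of a directed graph are visible in the correlations of a logistic-type network with odd nonlinearities. In a linear network, paths and common ancestors create correlation. Here, two nodes can be correlated only if one of them lies on a directed cycle. We give a necessary and sufficient condition, a linear system over the two-element field, for the graph to force a moment to vanish. On a directed ring, distinct nodes are correlated at equal times exactly when the length is a power of two, and on a triangle the classical Granger estimator reverses every arrow. For bounded nonlinearities on an arbitrary digraph, equal-time correlations are at most of the order of the square of the largest weight, at any total coupling strength. Consequently, the generalized Granger estimator recovers the graph among any set of observed nodes when the in-degrees are large and comparable, with no random-graph or symmetry assumption.

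## I. Introduction

The correlations of a networked dynamical system are usually the first statistics examined when its graph is unknown. This article studies what they reveal about the logistic-type systems of Santos, Matta and Sayed [1]:

$$
\boxed{y_{i,n+1}=\sigma_i\Big(g_i(y_{i,n})\sum_{j=1}^N a_{ij}h_j(y_{j,n})+x_{i,n+1}\Big)}\tag{1}
$$

The ingredients are as follows.

— The state of node $i$ at time $n$ is $y_{i,n}$, and $x_{i,n}$ is noise.

— The matrix $A=[a_{ij}]$ has $a_{ij}\ne0$ exactly when the graph contains the arrow $j\to i$. Self-loops are allowed.

— The function $h_j$ is the response sent by node $j$. The *gate* $g_i$ multiplies the input of node $i$, and $\sigma_i$ is an invertible activation.

It is shown in [1] that, under stability and integrability conditions, $A=\mathcal F_1\mathcal F_0^{-1}$, where in steady state

$$
[\mathcal F_0]_{ij}=\mathbb E[h_i(y_{i,0})h_j(y_{j,0})],\qquad
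[\mathcal F_1]_{ij}=\mathbb E\Big[\frac{\sigma_i^{-1}(y_{i,1})}{g_i(y_{i,0})}\,h_j(y_{j,0})\Big].
$$

The sample version of this formula is the empirical generalized Granger (EGG) estimator.

The experiments in [1] contain two findings without proofs. First, the estimators built from $R_0=\mathbb E[y_0y_0^\top]$ and $R_1=\mathbb E[y_1y_0^\top]$ detect almost nothing. Second, the EGG estimator still works when most nodes are hidden. Both findings concern the two triples

$$
\sigma=[y]^{0.5},\quad g=[y]^{0.3},\quad h=[y]^{0.7},\tag{2}
$$

$$
\sigma=\tanh y,\quad g=[y]^{0.4},\quad h=\sin 4y+[y]^{0.6},\tag{3}
$$

where $[y]^p=\operatorname{sign}(y)|y|^p$. All six functions are odd. This suggests our question: *in an odd network, when are two nodes correlated at all?*

## II. Main Results

With an odd gate, a node multiplies its input by its own sign. An arrow $j\to i$ therefore ties together three signs, those of $y_{i,n+1}$, $y_{i,n}$ and $y_{j,n}$. We call such a triple a *tile*.

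Our first result is an exact selection rule (Proposition 1). The graph allows a product of odd observables to have nonzero mean if and only if its space-time positions are a sum, modulo two, of tiles in their own past. In particular,

$$
\boxed{\text{two distinct nodes that lie on no directed cycle are uncorrelated at every lag.}}
$$

Cycles are necessary but not sufficient. Proposition 4 determines the supports of $R_0$ and $R_1$ on every directed ring.

Our second result is quantitative (Proposition 2). Let $\alpha=\max_{ij}|a_{ij}|$. For bounded nonlinearities and any fixed bound on the absolute row sums of $A$,

$$
\boxed{|[\mathcal F_0]_{jk}|\le C\alpha^2\quad(j\ne k),}
$$

uniformly over all digraphs of all sizes. The exponent is sharp. The same entry also decays exponentially in the length of the shortest cycle through $j$ or $k$.

These results connect the two findings of [1]. The classical estimators look for edges in pairwise correlations, which are nearly absent. Hidden nodes bias the EGG estimator only through pairwise correlations. The edges survive in $\mathcal F_1$, whose entries are moments of single tiles.

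Accordingly, Proposition 3 bounds the bias of the partial EGG estimator by $C\alpha^{3/2}$ for every observed set. This supplies, for bounded odd networks, the structural consistency guarantee left open in [1]. Proposition 5 shows that the guarantee fails, even on acyclic graphs, for gates with nonzero mean.

## III. Related Work

### A. Correlations and Graph Structure

In linear models, covariances are sums over paths from common ancestors [2]. Common ancestors are also the basis of approximations for Boolean networks [3]. It is classical that multiplicative time series can be dependent and yet uncorrelated [4]. We are not aware of an earlier graphical characterization of this effect for (1).

### B. Parity Dynamics

If all signs were binary and each node had one parent, (1) would be a noisy XOR automaton. The use of linear algebra modulo two for such systems goes back to cancellative duality [5] and Ledrappier's three-dot field [6]. The role of powers of two on a ring is known from Ducci sequences [7] and additive cellular automata [8]. Recent work computes Lyapunov spectra [9] and particular moments [10] of parity networks.

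We borrow this algebra. In our setting the states are real, the nonlinearities are arbitrary odd functions, and a node with several parents adds their responses, so the signs do not follow a parity rule.

### C. Graph Learning with Latent Nodes

For linear diffusion with symmetric weights, the partial Granger estimator is structurally consistent when the hidden part of the graph is Erdős–Rényi [11], [12]. The estimator $R_1-R_3$, where $R_3$ is the three-lag correlation matrix, dispenses with randomness but requires a symmetric linear system [13], [14]. Non-symmetric linear systems can be identified from non-Gaussian noise under genericity conditions, with no more hidden than observed nodes [15]. Recent contributions treat linear consensus [16] or evaluate neural methods empirically [17].

Our guarantees concern a nonlinear system on a deterministic directed graph, with any number of hidden nodes. The proofs use a standard propagation-of-chaos recursion [18] and standard decoupling [19].

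**Notation.** The parents of $i$ form the set $\mathcal N_i=\{j:a_{ij}\ne0\}$. A self-loop is a directed cycle of length one. We write $x$ for a standard Gaussian variable, $\varphi$ for its density, $\|\cdot\|_p$ for the $L^p$ norm of a random variable, and $\|\cdot\|_{\max}$ for the largest absolute entry of a matrix. The complement of a node set $\mathcal S$ is $\mathcal S'$.

## IV. Nonlinear Model

Put $z_{i,n}=\sigma_i^{-1}(y_{i,n})$, $G_i=g_i\circ\sigma_i$ and $H_i=h_i\circ\sigma_i$. Then (1) reads

$$
z_{i,n+1}=G_i(z_{i,n})\,u_{i,n}+x_{i,n+1},\qquad u_{i,n}=\sum_j a_{ij}H_j(z_{j,n}).\tag{4}
$$

**Assumption 1 (Odd network).** The functions $\sigma_i,g_i,h_i$ are odd and Borel, and $\sigma_i$ is continuous and strictly increasing. The variables $x_{i,n}$ are i.i.d. standard Gaussian. The chain (4) has an invariant probability law.

Other noise variances can be absorbed into $\sigma_i$ and $g_i$. An invariant law exists whenever $G_i,H_i$ are bounded, by Doeblin's condition. It also exists for (2), whose drift is continuous and sublinear.

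All transition laws are equivalent to Lebesgue measure. By Doob's theorem [20], the invariant law is then unique, and the chain converges to it in total variation from every state. Expectations refer to the stationary process unless stated otherwise.

When only the nodes in $\mathcal S$ are observed, the *partial EGG estimator* is

$$
\widehat A_{\mathcal S}(n)=[\widehat{\mathcal F}_1(n)]_{\mathcal S}\,([\widehat{\mathcal F}_0(n)]_{\mathcal S})^{-1},
$$

where hats denote averages over $n$ time steps. Suppose that $\mathbb E\,G_i(z_{i,0})^{-2}<\infty$ and $0<\mathbb E\,H_i(z_{i,0})^2<\infty$ for all $i$. Then $\mathcal F_1=A\mathcal F_0$ by (4). Moreover, $\mathcal F_0$ is positive definite, because the $H_i(z_{i,1})$ are conditionally independent and nonconstant given $z_0$. The ergodic theorem gives, almost surely,

$$
\widehat A_{\mathcal S}(n)\to A_{\mathcal S}+E_{\mathcal S},\qquad
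E_{\mathcal S}=A_{\mathcal S\mathcal S'}[\mathcal F_0]_{\mathcal S'\mathcal S}([\mathcal F_0]_{\mathcal S})^{-1}.\tag{5}
$$

## V. Correlations and Feedback

### A. An Exact Selection Rule

A *site* is a pair $v=(i,t)$ of a node and a time. For each $l\in\mathcal N_i$, the corresponding *tile with apex* $(i,t)$ is the $\mathbb F_2$-valued function on sites

$$
\delta_{(i,t)}+\delta_{(i,t-1)}+\delta_{(l,t-1)}.
$$

Its *lower corners* are $(i,t-1)$ and $(l,t-1)$. They cancel if $l=i$.

Let $\mathcal B$ be a finite nonempty set of sites. Its *cone* $\Lambda$ is the smallest set that contains $\mathcal B$ and the lower corners of every tile with apex in $\Lambda$. We call $\mathcal B$ *tileable* if its indicator is a finite sum, modulo two, of tiles with apex in $\Lambda$. This property depends only on the graph.

**Proposition 1 (Selection rule).** Fix a digraph and a set $\mathcal B$.

(a) If $\mathcal B$ is not tileable, then every network on this graph that satisfies Assumption 1 has

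$$
\mathbb E\prod_{v\in\mathcal B}f_v(y_v)=0
$$

for all odd functions $f_v$ whose product is integrable.

(b) If $\mathcal B$ is tileable, there is a bounded, smooth, increasing, odd $\sigma$ with the following property. With $g(y)=h(y)=y$ and weight $\theta$ on every arrow, $\mathbb E\prod_{v\in\mathcal B}y_v\ne0$ for all sufficiently small $\theta>0$.

*Proof:* See Appendix A.

**Remark 1.** Tileability can be decided by Gaussian elimination. Suppose that $\mathcal B$ occupies the times in $[-\tau,0]$. The time slices of $\Lambda$ are constant from time $-\tau-N-1$ backward. On that slice, consider the binary patterns that extend $k$ further steps backward with even sum on every tile of the cone. They form a decreasing chain of subspaces, each obtained from the previous one by the same rule, so the chain is constant from $k=N$. By duality, a window of depth $\tau+2N+1$ suffices.

**Corollary 1 (Correlation requires feedback).** Under Assumption 1, let $i\ne j$ lie on no directed cycle. Then $\mathbb E[f_1(y_{i,s})f_2(y_{j,t})]=0$ for all $s,t$ and all odd $f_1,f_2$ with integrable product. Hence $E_{\mathcal S}=0$ whenever no node of $\mathcal S$, and no parent of such a node, lies on a cycle.

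*Proof:* Directed paths between $i$ and $j$ cannot exist in both directions. Say there is none from $j$ to $i$. Then $j$ is not a parent of any node in the cone of $\mathcal B=\{(i,s),(j,t)\}$. Every tile of that cone therefore contains zero or two sites of node $j$, whereas $\mathcal B$ contains one. So $\mathcal B$ is not tileable. The last claim follows from (5). ∎

On an acyclic graph, the matrices $R_0$, $R_0^{-1}$ and $R_1R_0^{-1}$ are therefore exactly diagonal whenever they exist, whatever the weights. The partial EGG estimator is exactly consistent for every observed set.

### B. Graphs with Cycles

A dense digraph has many cycles, and exact cancellation is then not to be expected. An approximate version survives.

**Assumption 2 (Boundedness).** For some constants $\beta\ge1$ and $\rho>0$, and all $i$, we have $|G_i|,|H_i|\le\beta$ and $\sum_j|a_{ij}|\le\rho$.

Neither constant needs to be small. Define

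$$
\alpha=\max_{i,j}|a_{ij}|,\qquad \lambda=\mathbb P[|x|\le\beta^2\rho]<1.
$$

**Proposition 2 (Decorrelation).** Under Assumptions 1 and 2, let $j\ne k$, and let $f_1,f_2$ be odd and bounded by one. There is a constant $C=C(\beta,\rho)$ such that:

(a) $|\mathbb E[f_1(z_{j,0})f_2(z_{k,0})]|\le C\alpha^2$.

(b) $|\mathbb E[f_1(z_{j,1})f_2(z_{k,0})]|\le C\alpha^{3/2}$.

(c) If neither $j$ nor $k$ lies on a directed cycle of length at most $2\ell$, then $|\mathbb E[f_1(z_{j,0})f_2(z_{k,0})]|\le\lambda^\ell$.

*Proof:* See Appendix B.

For bounded activations, (a) and (b) show that all off-diagonal entries of $R_0$ and $R_1$ are of smaller order than $\alpha$. This includes the entries at which an arrow is present.

## VI. Consistent Graph Learning

**Assumption 3 (Non-degeneracy).** For some $c_0>0$ and all $i$, we have $\mathbb E\,H_i(x)^2\ge c_0$, and $\mathbb E\,G_i(\mu+x)^{-2}\le1/c_0$ for $|\mu|\le\beta^2\rho$.

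The triple (3) satisfies the conditions on the nonlinearities in Assumptions 1–3 for every $\rho$.

**Proposition 3 (Partial observation).** Under Assumptions 1–3, there is a constant $C=C(\beta,\rho,c_0)$ such that, for every digraph and every set $\mathcal S$:

(a) $\|E_{\mathcal S}\|_{\max}\le C\alpha^{3/2}$.

(b) If the graph has no directed cycle of length at most $2\ell$, where $\ell=0$ is always allowed, then

$$
\|E_{\mathcal S}\|_{\max}\le C\min\{\alpha^2,\lambda^\ell\}\big(1+\alpha\sqrt{|\mathcal S|}\big).
$$

(c) If $0<\delta<1$ and $n\ge C|\mathcal S|^2/\delta$, then with probability at least $1-\delta$,

$$
\|\widehat A_{\mathcal S}(n)-A_{\mathcal S}\|_{\max}\le C|\mathcal S|\,\delta^{-1/2}\big(\alpha^{3/2}+n^{-1/2}\big).
$$

*Proof:* See Appendix C.

**Corollary 2 (Structural consistency).** In the setting of Proposition 3, let $a_{ij}=\rho/|\mathcal N_i|$ for $j\in\mathcal N_i$. Let the in-degrees lie in $[d_{\min},d_{\max}]$, with $d_{\min}\ge1$. There is a constant $C'=C'(\beta,\rho,c_0)$ such that, if

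$$
d_{\min}^{3/2}>C'd_{\max},
$$

then thresholding $\widehat A_{\mathcal S}(n)$ at $\rho/(2d_{\max})$ recovers the subgraph on $\mathcal S$, almost surely for all large $n$ and for every $\mathcal S$.

*Proof:* Every arrow has weight at least $\rho/d_{\max}$, and $\alpha\le\rho/d_{\min}$. Apply (5) and Proposition 3(a). ∎

For the binomial digraphs used in [1], the degree condition holds with probability tending to one whenever $Np/\log N\to\infty$. Part (b) also covers sparse graphs without short directed cycles.

For fixed $\mathcal S$ and $\delta$, and large comparable degrees $d$, part (c) gives recovery from $O(d^2)$ samples, independently of $N$. This is the order required even under full observation, since an arrow of weight $\alpha$ contributes at most $\beta^4\alpha^2/2$ to the Kullback–Leibler divergence per step.

## VII. Illustrative Examples

### A. Directed Rings

Call a network *sign-preserving* if $zG_i(z)>0$ and $zH_i(z)>0$ for $z\ne0$. Both (2) and (3) have this property. For (3), note that $\sin4y>-0.76$ and $y^{0.6}>0.78$ on $(\pi/4,1)$.

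**Proposition 4 (Rings).** Consider a sign-preserving network that satisfies Assumption 1 and has finite second moments. Let its graph be the ring $\mathcal N_i=\{i-1\}$, $i\in\mathbb Z_N$, $N\ge2$, with arbitrary nonzero weights.

(a) If $N$ is a power of two, every entry of $R_0$ and $R_1$ is nonzero.

(b) If $N=3$, then $R_0$ is diagonal and the support of $R_1R_0^{-1}$ is exactly that of $A^\top$.

(c) For every other $N$, $R_0$ is diagonal and $R_1=0$.

*Proof:* See Appendix D.

Thus the one-lag correlation matrix is full on a ring of eight nodes and zero on a ring of nine. On a triangle, the classical Granger estimator converges to a matrix supported on the reversed triangle.

The ring with $N=2$ also shows that Proposition 2(a) is sharp. Take common bounded sign-preserving functions $G,H$ and $a_{12}=a_{21}=\alpha\to0$. The invariant law tends to the standard Gaussian in total variation, and the expansion (7) below gives

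$$
[\mathcal F_0]_{12}=\alpha^2\big(\mathbb E[xH(x)]\;\mathbb E[G(x)H(x)]\big)^2+o(\alpha^2).
$$

### B. Gates with Nonzero Mean

Take $d$ nodes without parents. Make all of them the parents of a node $j$ and of $d$ further nodes $k_1,\dots,k_d$. Give a last node $i$ the parents $k_1,\dots,k_d$. Every arrow has weight $\rho/d$, and $\mathcal S=\{i,j\}$.

This graph is acyclic and has no arrow between $i$ and $j$. For an odd network, $E_{\mathcal S}=0$ by Corollary 1.

**Proposition 5 (A spurious arrow).** On this graph, with standard Gaussian noise, let all nodes share a bounded gate $G$, not necessarily odd, and a bounded odd response $H$ that is not almost everywhere zero. As $d\to\infty$,

$$
[E_{\mathcal S}]_{ij}=\frac{\rho}{d}\Big(\rho^2\,(\mathbb E\,G(x))^2\,(\mathbb E[xH(x)])^2+o(1)\Big).
$$

*Proof:* See Appendix E.

If the two expectations are nonzero, the spurious arrow has the same order as the true ones. For large $\rho$ it is heavier than all of them. This happens, for example, with $G\equiv1$ and $H=\tanh$, so nonlinearity alone does not give Corollary 2.

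## VIII. Beyond the Theoretical Results

Proposition 1, Corollary 1 and Proposition 4 cover both triples (2) and (3). Propositions 2 and 3 require boundedness, so they cover (3) but not (2). Their constants have not been optimized, and we make no numerical claim for the fifty-node experiments of [1]. We also leave open whether the exponent $3/2$ in Proposition 3(a) can be raised to $2$. Part (b) achieves this when $|\mathcal S|\le\alpha^{-2}$.

## Appendix A: Proof of Proposition 1

By stationarity, assume that $\mathcal B$ occupies times in $[-\tau,0]$.

**Part (a).** Fix $T>\tau$, and start the chain from $z_{-T}=0$. The indicator of $\mathcal B$ is not in the span of the tiles with apex in $\Lambda$ later than $-T$. By duality over $\mathbb F_2$, there are signs $s_v\in\{\pm1\}$, defined on the sites of $\Lambda$ at times at least $-T$, such that

$$
\prod_{v\in\mathcal B}s_v=-1,\qquad s_{(l,t-1)}=s_{(i,t)}s_{(i,t-1)}
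$$

for all $(i,t)\in\Lambda$ with $t>-T$ and all $l\in\mathcal N_i$.

Replace $x_v$ by $s_vx_v$ at these sites. This preserves the law of the noise. We claim that it replaces $z_v$ by $s_vz_v$ on $\Lambda$.

The claim is clear at time $-T$, and at nodes without parents. At any other site $(i,t)\in\Lambda$, induction and oddness show that the gate is multiplied by $s_{(i,t-1)}$. Every term of $u_{i,t-1}$ is multiplied by $s_{(i,t)}s_{(i,t-1)}$. Hence the drift in (4) is multiplied by $s_{(i,t)}$, as is the noise. This proves the claim.

The law of $(z_v)_{v\in\mathcal B}$ is thus invariant under a sign change with product $-1$. One such sign change occurs for infinitely many $T$. By convergence in total variation, it also preserves the stationary law. It negates $\prod_v f_v(y_v)$, whose mean is therefore zero.

**Part (b).** Let $\mathcal C$ be a finite set of tiles, with apexes in $\Lambda$, that sums to the indicator of $\mathcal B$. Choose $T_0>\tau$ so that all these apexes are later than $-T_0$. Define multiplicities $k^\circ$ on tiles as follows:

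- $k^\circ=3$ on $\mathcal C$;
- $k^\circ=2$ on all other tiles with apex in $\Lambda$ later than $-T_0$;
- $k^\circ=0$ elsewhere.

Let $M=\sum k^\circ$ and $T=T_0+M$.

Take $\sigma(z)=R\tanh(\sinh(z)/R)$, with $R$ to be chosen, so that $G=H=\sigma$. Start the chain at time $-T$ from the standard Gaussian law. Let $J(\theta)$ be the resulting mean of $\prod_{v\in\mathcal B}\sigma(z_v)$.

Relative to i.i.d. standard Gaussian variables, the path has density $\prod_w\exp(z_w\mu_w-\mu_w^2/2)$. Here $w=(i,t)$ runs over the times in $(-T,0]$, and

$$
\mu_{(i,t)}=\theta\,\sigma(z_{i,t-1})\sum_{l\in\mathcal N_i}\sigma(z_{l,t-1}).
$$

Since $\sigma$ is bounded, $J$ is entire. Use $e^{z\mu-\mu^2/2}=\sum_m\mathrm{He}_m(z)\mu^m/m!$, where $\mathrm{He}_m$ are the Hermite polynomials, together with the multinomial theorem. The coefficient of $\theta^M$ in $J$ is the finite sum

$$
\sum_{k}\ \prod_{\text{tiles }c}\frac1{k(c)!}\ \prod_w\mathbb E\big[\mathrm{He}_{m_w}(x)\,\sigma(x)^{r_w}\big].\tag{6}
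$$

The sum runs over multiplicities $k$ of total $M$ on the tiles with apex in $(-T,0]$, and $w$ now runs over all sites in $[-T,0]$. The integer $m_w$ counts the occurrences of $w$ as an apex. The integer $r_w$ is $\mathbb 1_{\mathcal B}(w)$ plus the number of occurrences of $w$ as a lower corner. Both counts include multiplicity.

As $R\to\infty$, dominated convergence replaces $\sigma$ by $\sinh$ in (6). Gaussian integration by parts gives

$$
\mathbb E[\mathrm{He}_m(x)\sinh^r x]=\mathbb E[(\sinh^r)^{(m)}(x)].
$$

This vanishes if $m+r$ is odd. If $m+r$ is even, the derivative is an even power series with nonnegative coefficients. Its mean is then nonnegative, and it is positive if $r\ge1$ or $m=0$. So all terms in the limit of (6) are nonnegative.

For $k=k^\circ$, every $m_w+r_w$ is even, because $\mathcal C$ tiles $\mathcal B$. If $m_w>0$, then $w\in\Lambda$ is later than $-T_0$. It either belongs to $\mathcal B$ or is a lower corner of a tile with $k^\circ\ge2$, so $r_w\ge1$. The term of $k^\circ$ is therefore positive. Fix $R$ so large that (6) is positive.

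Any two transition laws are now within $O(\theta)$ in total variation. The stationary moment consequently differs from $J(\theta)$ by $O(\theta^{T-\tau})=O(\theta^{M+1})$. Since $J$ has a nonzero Taylor coefficient of order at most $M$, the stationary moment is nonzero for all small $\theta>0$. ∎

## Appendix B: Proof of Proposition 2

For a bounded function $f$, put $\bar f(\mu)=\mathbb E f(\mu+x)$. If $|f|\le1$, the identity $\bar f^{(m)}(\mu)=\mathbb E[\mathrm{He}_m(x)f(\mu+x)]$ gives $|\bar f'|\le1$ and $|\bar f'''|\le\sqrt6$. If $f$ is also odd, then so is $\bar f$, and

$$
|\bar f(\mu)|\le|\mu|,\qquad|\bar f(\mu)-\bar f'(0)\mu|\le|\mu|^3.\tag{7}
$$

In that case $\bar f(\mu)=\int_0^\infty f(r)[\varphi(r-\mu)-\varphi(r+\mu)]\,dr$, so $|\bar f(\mu)|\le\mathbb P[|x|\le|\mu|]$. Thus:

$$
\text{for odd $f$ and }|u|\le\beta\rho,\text{ the function }\bar f(G_k(\cdot)u)\text{ is odd and bounded by }\lambda\sup|f|.\tag{8}
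$$

We also use the moment form of Hoeffding's inequality. For independent centered variables $\xi_k$ bounded by $b$,

$$
\Big\|\sum_kc_k\xi_k\Big\|_p\le C_p\,b\Big(\sum_kc_k^2\Big)^{1/2}.\tag{9}
$$

Constants in this appendix depend only on $\beta$, $\rho$ and the indicated $p$.

Let $\mathcal W$ be the class of functions $W(z)=\sum_kw_kf_k(z_k)$ with

$$
\sum_k|w_k|\le\rho,\qquad|w_k|\le\alpha,\qquad|f_k|\le1.
$$

Call $W$ *odd* if every $f_k$ is odd. Each $u_i/\beta$ is an odd member of $\mathcal W$. Define

$$
\overline W(z_t)=\mathbb E[W(z_{t+1})\mid z_t]=\sum_kw_k\bar f_k\big(G_k(z_{k,t})u_{k,t}\big).
$$

The coordinates of $z_{t+1}$ are independent given $z_t$, and $\sum_k w_k^2\le\rho\alpha$. So (9) yields, for any initial law,

$$
\|W(z_{t+1})-\overline W(z_t)\|_p\le C_p\sqrt\alpha.\tag{10}
$$

**Lemma 1.** For every $p\ge2$ and every odd $W\in\mathcal W$, the stationary process satisfies

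$$
\|W(z_0)\|_p\le C_p\sqrt\alpha,\qquad\|\overline W(z_0)\|_p\le C_p\alpha.
$$

*Proof:* We may assume $0<\alpha<1$. Let $e(p)$ be the supremum of $\|W(z_0)\|_p$ over odd $W\in\mathcal W$, in stationarity. Note that $e(p)\le\rho$.

*Step 1: a polynomial bound.* Start from a deterministic state $z_0$, and put

$$
v_t=\sup_{W\in\mathcal W}\|W(z_t)-\mathbb EW(z_t)\|_p,\qquad
m_t=\sup_{k}\ \sup_{f\text{ odd},\,|f|\le1}|\mathbb Ef(z_{k,t})|.
$$

Then $v_0=0$, $m_0\le1$ and $\|u_{k,t}-\mathbb Eu_{k,t}\|_p\le\beta v_t$.

Replace each $u_{k,t}$ in $\overline W(z_t)$ by its mean. The result is a member of $\mathcal W$ evaluated at $z_t$, and the error has norm at most $\rho\beta^2v_t$. With (10), this gives

$$
v_{t+1}\le C_p\sqrt\alpha+(1+2\rho\beta^2)v_t.
$$

The same replacement in $\mathbb E\bar f(G_k(z_{k,t})u_{k,t})$, together with (8), gives

$$
m_{t+1}\le\lambda m_t+\beta^2v_t.
$$

With $K=2+2\rho\beta^2$, we obtain $v_t\le C_p\sqrt\alpha K^t$ and $m_t\le\lambda^t+C_p\sqrt\alpha K^t$.

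For odd $W$, we have $\|W(z_t)\|_p\le v_t+\rho m_t$. These bounds are uniform in $z_0$, so they also hold after averaging over the invariant law. Choose $t=\lfloor\log(1/\alpha)/(4\log K)\rfloor$. It follows that

$$
e(p)\le C_p\alpha^\eta\quad\text{for all }p\ge2,\tag{11}
$$

where $\eta>0$ does not depend on $p$.

*Step 2: doubling the exponent.* Return to stationarity, and let $W$ be odd. By (7), $\overline W(z_0)$ differs from

$$
Q=\sum_kw_k'G_k(z_{k,0})u_{k,0},\qquad w_k'=w_k\bar f_k'(0),
$$

by a term whose $L^p$ norm is at most $Ce(3p)^3\le Ce(3p)^2$.

Write $G_k(z_{k,0})=\gamma_k+\xi_k$ and $H_k(z_{k,0})=\nu_k+\zeta_k$, where $\gamma_k,\nu_k$ are the conditional means given $z_{-1}$. By (7),

$$
|\gamma_k|,|\nu_k|\le\beta^2|u_{k,-1}|.
$$

Given $z_{-1}$, the pairs $(\xi_k,\zeta_k)$ are independent, centered and bounded by $2\beta$. Decompose

$$
Q=\sum_kw_k'\gamma_ku_{k,0}+\sum_kw_k'\xi_k\sum_la_{kl}\nu_l+\sum_{k,l}w_k'a_{kl}\xi_k\zeta_l.
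$$

By Hölder's inequality, the first sum has norm at most $Ce(2p)^2$.

For the second sum, apply (9) conditionally on $z_{-1}$, and then Minkowski's inequality in $L^{p/2}$. Its norm is at most

$$
C_p\Big(\sum_kw_k^2\Big\|\sum_la_{kl}\nu_l\Big\|_p^2\Big)^{1/2}\le C_p\sqrt\alpha\,e(p).
$$

In the third sum, the terms with $k=l$ total at most $4\beta^2\rho\alpha$. The remaining terms equal four times the average, over all node subsets $\mathcal I$, of the sum restricted to $k\in\mathcal I$, $l\notin\mathcal I$. For fixed $\mathcal I$, apply (9) to the $\xi_k$, then Minkowski's inequality, then (9) to the $\zeta_l$. This bounds the norm by

$$
C_p\Big(\sum_{k,l}w_k^2a_{kl}^2\Big)^{1/2}\le C_p\rho\alpha.
$$

Altogether,

$$
\|\overline W(z_0)\|_p\le C_p\big(\alpha+e(3p)^2\big).\tag{12}
$$

With (10), this gives $e(p)\le C_p(\sqrt\alpha+e(3p)^2)$. Hence (11) with exponent $\eta$ implies (11) with exponent $\min\{1/2,2\eta\}$. Finitely many repetitions give the exponent $1/2$. The second claim then follows from (12). ∎

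**Lemma 2.** Consider a product of at most four functions, each bounded by $\beta^4$, evaluated at distinct nodes at the same time. If $r$ of the functions are odd, the mean of the product is $O(\alpha^{r/2})$.

*Proof:* Condition on the previous state. The product factorizes, and by (7) an odd factor at node $k$ has conditional mean at most $C|u_k|$ in absolute value. Apply Hölder's inequality and Lemma 1. ∎

**Proof of Proposition 2.** We abbreviate $G_k=G_k(z_{k,0})$, $H_k=H_k(z_{k,0})$ and $u_k=u_{k,0}$.

(a) By stationarity and conditional independence, the moment equals $\mathbb E[\bar f_1(G_ju_j)\bar f_2(G_ku_k)]$. By (7) and Lemma 1, this is

$$
\bar f_1'(0)\bar f_2'(0)\sum_{l,m}a_{jl}a_{km}\,\mathbb E[G_jG_kH_lH_m]+O(\alpha^2).
$$

Group the terms by the number of distinct nodes among $j,k,l,m$.

- *Four nodes.* The total absolute weight is at most $\rho^2$. Each mean is $O(\alpha^2)$ by Lemma 2.
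- *Three nodes.* Here $l=m$, or one of $l,m$ belongs to $\{j,k\}$. The total absolute weight is at most $5\rho\alpha$. Two nodes occur exactly once, so each mean is $O(\alpha)$.
- *Two nodes.* The total absolute weight is at most $4\alpha^2$, and the means are bounded.

Each group contributes $O(\alpha^2)$.

(b) By (7) and Lemma 1, the moment equals

$$
\bar f_1'(0)\sum_la_{jl}\,\mathbb E[G_jH_lf_2(z_{k,0})]+O(\alpha^{3/2}).
$$

For $l\notin\{j,k\}$ there are three odd factors at distinct nodes, so the mean is $O(\alpha^{3/2})$. For $l\in\{j,k\}$ the weight is at most $\alpha$ and one odd factor remains, so the term is again $O(\alpha^{3/2})$.

(c) Directed paths of length at most $\ell$ cannot exist in both directions between $j$ and $k$. Say there is none from $j$ to $k$.

Condition on $z_{-\ell}$ and on the noise of all nodes other than $j$ at the times in $(-\ell,0]$. During this window, the noise of $j$ reaches neither $k$ nor a parent of $j$. Hence $z_{k,0}$ and the inputs $u_{j,t}$, $-\ell\le t<0$, are fixed. Applying (8) $\ell$ times bounds the conditional mean of $f_1(z_{j,0})$ by $\lambda^\ell$. ∎

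## Appendix C: Proof of Proposition 3

First, there is $c=c(\beta,\rho,c_0)>0$ such that

$$
\operatorname{Var}H_k(\mu+x)\ge c\quad\text{for }|\mu|\le\beta^2\rho.\tag{13}
$$

To see this, write the variance as $\frac12\iint(H_k(r)-H_k(s))^2\varphi(r-\mu)\varphi(s-\mu)\,dr\,ds$. At $\mu=0$ it is at least $c_0$. A square whose size depends only on $\beta$ and $c_0$ contributes at least $c_0/2$. On this square, the shifted Gaussian densities are bounded below by a fixed multiple of the unshifted ones.

Let $M_k=\mathbb E[H_k(z_{k,1})\mid z_0]$. Conditional independence gives

$$
\mathcal F_0=D+\mathbb E[MM^\top],
$$

where $D$ is the diagonal matrix of mean conditional variances. By (13), $D_{kk}\ge c$.

Fix $i\in\mathcal S$, and put $V=\sum_{k\notin\mathcal S}a_{ik}M_k$. Then $V=\beta\overline W(z_0)$ for an odd $W\in\mathcal W$. By (7) and Lemma 1,

$$
\|M_k\|_4\le C\sqrt\alpha,\qquad\|V\|_4\le C\alpha.\tag{14}
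$$

**Part (a).** Let $b^\top$ be row $i$ of $E_{\mathcal S}$. By (5),

$$
\big(D_{\mathcal S}+\mathbb E[M_{\mathcal S}M_{\mathcal S}^\top]\big)b=\mathbb E[M_{\mathcal S}V].
$$

These are the normal equations for minimizing $b^\top D_{\mathcal S}b+\|V-b^\top M_{\mathcal S}\|_2^2$. Comparison with the zero vector gives

$$
c\sum_{j\in\mathcal S}b_j^2+\|V-b^\top M_{\mathcal S}\|_2^2\le\|V\|_2^2\le C\alpha^2.\tag{15}
$$

The $j$-th normal equation reads $D_{jj}b_j=\mathbb E[M_j(V-b^\top M_{\mathcal S})]$. The Cauchy–Schwarz inequality, (14) and (15) give $|b_j|\le C\alpha^{3/2}$.

**Part (b).** The same equation can be written as

$$
[\mathcal F_0]_{jj}\,b_j=\sum_{k\notin\mathcal S}a_{ik}[\mathcal F_0]_{jk}-\sum_{k\in\mathcal S\setminus\{j\}}b_k[\mathcal F_0]_{jk}.
$$

By Proposition 2, the off-diagonal entries of $\mathcal F_0$ are at most $C\min\{\alpha^2,\lambda^\ell\}$ in absolute value. By (15), $\sum_k|b_k|\le C\alpha\sqrt{|\mathcal S|}$. Since $[\mathcal F_0]_{jj}\ge c$, the claim follows.

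**Part (c).** By (4), $\widehat A_{\mathcal S}(n)-A_{\mathcal S}=Z\,([\widehat{\mathcal F}_0(n)]_{\mathcal S})^{-1}$, where

$$
Z_{ij}=\frac1n\sum_{t=0}^{n-1}H_j(z_{j,t})\Big(\sum_{k\notin\mathcal S}a_{ik}H_k(z_{k,t})+\frac{x_{i,t+1}}{G_i(z_{i,t})}\Big).
$$

The terms containing $x_{i,t+1}$ are martingale differences with variance at most $\beta^2/c_0$. Each remaining term is a bounded martingale difference plus its conditional mean given $z_{t-1}$. That mean is distributed as $M_jV$, whose $L^2$ norm is at most $C\alpha^{3/2}$ by (14). Hence

$$
\|Z_{ij}\|_2\le C\big(\alpha^{3/2}+n^{-1/2}\big).
$$

Similarly, by (13), $[\widehat{\mathcal F}_0(n)]_{\mathcal S}$ is the sum of a matrix that dominates $cI$ and an average of martingale differences. The expected squared Frobenius norm of this average is at most $C|\mathcal S|^2/n$. For $n\ge C|\mathcal S|^2/\delta$ with $C$ large enough, the smallest eigenvalue of $[\widehat{\mathcal F}_0(n)]_{\mathcal S}$ is therefore at least $c/2$ with probability at least $1-\delta/2$. Markov's inequality for the squared Frobenius norm of $Z$ completes the proof. ∎

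## Appendix D: Proof of Proposition 4

For $\mathcal U\subset\mathbb Z_N$, let $\partial\mathcal U=\mathcal U\,\triangle\,(\mathcal U-1)$, where $\triangle$ is the symmetric difference. Adding the tiles with apexes in $\mathcal U$ at time $t$ replaces that set by $\partial\mathcal U$ at time $t-1$.

On a ring, every site is the apex of exactly one tile, so a tiling is forced from the top row down. A set $\mathcal U$ at a single time is thus tileable if and only if $\partial^k\mathcal U=\emptyset$ for some $k$. The entry $[R_0]_{ij}$, $i\ne j$, corresponds to $\mathcal U=\{i,j\}$. After one step, the entry $[R_1]_{ij}$ corresponds to $\mathcal U=\{i,i-1\}\triangle\{j\}$.

*Tileable moments are nonzero.* Let $\mathcal P_{\mathcal U}$ consist of the functions

$$
\pm\prod_{l\in\mathcal U}\operatorname{sign}(z_l)\cdot w(|z_1|,\dots,|z_N|)
$$

with $w>0$ almost everywhere. Let $\mu_l=G_l(z_l)a_{l,l-1}H_{l-1}(z_{l-1})$. For an integrable member of $\mathcal P_{\mathcal U}$, the one-step conditional mean is

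$$
\pm\int_{(0,\infty)^N}w(r)\prod_{l\in\mathcal U}[\varphi(r_l-\mu_l)-\varphi(r_l+\mu_l)]\prod_{l\notin\mathcal U}[\varphi(r_l-\mu_l)+\varphi(r_l+\mu_l)]\,dr.
$$

Each difference has the sign of $\mu_l$, which is the sign of $a_{l,l-1}z_lz_{l-1}$. The absolute value of each bracket depends on $\mu_l$ only through $|\mu_l|$, which is a function of $|z_l|$ and $|z_{l-1}|$. The conditional mean therefore belongs to $\mathcal P_{\partial\mathcal U}$.

Multiplication by $y_j$ maps $\mathcal P_{\mathcal U}$ into $\mathcal P_{\mathcal U\triangle\{j\}}$, and members of $\mathcal P_\emptyset$ have nonzero mean. Together with Proposition 1(a), this shows that each entry under consideration is nonzero exactly when its set $\mathcal U$ is tileable.

*Which sets are tileable.* Write $N=qm$, where $q$ is a power of two and $m$ is odd. Encode $\mathcal U$ by $\sum_{l\in\mathcal U}X^{-l}$ in $\mathbb F_2[X]/(X^N+1)$. Then $\partial$ is multiplication by $1+X$. We have

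$$
X^N+1=(1+X)^q\big(1+X^q+\dots+X^{(m-1)q}\big),
$$

and the second factor is coprime to $1+X$. So some power of $1+X$ annihilates $\mathcal U$ if and only if $(1+X)^q=1+X^q$ does. Equivalently, $\mathcal U$ is invariant under rotation by $q$.

If $m=1$, every set is invariant, which proves (a).

If $m\ge3$, an invariant set is a union of orbits of size $m$. A pair is never invariant, so $R_0$ is diagonal. The set $\{i,i-1\}\triangle\{j\}$ has one or three elements. It is invariant only if $m=3$ and it is a single orbit. This orbit contains two adjacent nodes, which forces $q=1$. Thus $N=3$ and $j=i+1$, and in this case the set is indeed invariant. Since $A$ is supported on $j=i-1$, parts (b) and (c) follow. ∎

## Appendix E: Proof of Proposition 5

The nodes $j,k_1,\dots,k_d$ share the input $U=(\rho/d)\sum_sH(x_{s,0})$, where $s$ runs over the nodes without parents. This variable is symmetric and independent of the time-zero states of all other nodes. Moreover,

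$$
\mathbb EU^2=\frac{\rho^2}{d}\,\mathbb EH(x)^2,\qquad\mathbb EU^4=O(d^{-2}).
$$

Let $k=k_1$. Since $\bar H$ is odd, conditioning on $z_0$ and using the symmetry of $U$ gives $[\mathcal F_0]_{ij}=0$. By (5), therefore,

$$
[E_{\mathcal S}]_{ij}=\rho\,[\mathcal F_0]_{kj}/[\mathcal F_0]_{jj}.
$$

By (7), and because $\bar H'(0)=\mathbb E[xH(x)]$,

$$
[\mathcal F_0]_{kj}=(\mathbb E[xH(x)])^2\;\mathbb E[G(z_{k,0})G(z_{j,0})]\;\mathbb EU^2+O(d^{-2}).
$$

As $d\to\infty$, the pair $(z_{k,0},z_{j,0})$ converges in total variation to two independent standard Gaussian variables. Hence $\mathbb E[G(z_{k,0})G(z_{j,0})]\to(\mathbb EG(x))^2$ and $[\mathcal F_0]_{jj}\to\mathbb EH(x)^2$. Substitution gives the claim. ∎
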